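\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\usepackage[numbers]{natbib}
\newtheorem{question}{Question}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}

\title{Worst-case almost sure behaviour of Ces\`aro means of symmetric statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_n$ be a permutation-invariant function of the first $n$ terms of an i.i.d.\ sequence, known only through a tail bound for each fixed $n$. We determine, for every sampling distribution, how large its Ces\`aro mean can be almost surely. If $X_n$ indicates an error of probability $(\log n)^{-a+o(1)}$, with $0<a\le1$, the largest possible upper limit is either $1$ or Strassen's constant $1-\exp\{-4(1/a-1)\}$. An explicit exponent of the distribution decides which. If the tail bound survives the corruption of many more than $\log\log n$ observations, Strassen's constant is an upper bound for every distribution, whereas surviving $o(\log\log n)$ corruptions gains nothing. These facts follow from a functional law of the iterated logarithm for arbitrary symmetric statistics, which also yields optimal constants under exponential deviation bounds.
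\end{abstract}

\section{Introduction}

Write $\ell_n:=\log\log\max(n,16)$. Strassen \cite{strassen} proved that a random walk $(S_n)$ with centred steps of unit variance satisfies, for $0<a\le1$,
\begin{equation}\label{eq:strassen}
\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\Ind\{S_i>(2ai\ell_i)^{1/2}\}=1-\exp\{-4(1/a-1)\}\quad\text{almost surely}.
\end{equation}
For bounded steps, the $i$th event has probability $(\log i)^{-a+o(1)}$. We ask what remains of \eqref{eq:strassen} when the statistic is arbitrary and only such probabilities are known.

Let $Z_1,Z_2,\ldots$ be i.i.d.\ with law $Q$ on a standard Borel space, where $Q$ is not a point mass. Call $(X_n)$ \emph{symmetric} if $X_n=\phi_n(Z_1,\ldots,Z_n)$ with $\phi_n$ Borel and permutation invariant. The functions $\phi_n$ for different $n$ may be unrelated. Put $\bar X_n:=n^{-1}\sum_{i\le n}X_i$.

\begin{question}\label{q:envelope}
Do symmetry and marginal tail bounds constrain the path of $(X_n)$ more than the tail bounds alone? Does it help if the bounds survive the corruption of a few observations?
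\end{question}
\begin{question}\label{q:frequency}
If a symmetric procedure errs with probability $(\log n)^{-a+o(1)}$ at sample size $n$, at what proportion of sample sizes can it err?
\end{question}
\begin{question}\label{q:exponential}
If a symmetric sequence obeys an exponential deviation bound, what is the best almost sure bound on $\bar X_n$, constant included?
\end{question}

These questions are prompted by Bibaut, Luedtke and van der Laan \cite{bll}, who studied when a rate for $X_n$ passes to $\bar X_n$. In their applications $X_n$ is the error of an estimator refitted on a growing sample, and such an error is usually symmetric. Their propositions do not use this structure.

Sharp bounds for averages under arbitrary dependence are given in \cite{lt}. Laws of the iterated logarithm are known for statistics of special form, such as M-estimators \cite{bds} and convex functionals \cite{mr}, and almost sure limit theorems for very general statistics are known for logarithmic means \cite{bc}. The closest precedent we know is Gaussian: half-spaces are extremal for exit and occupation times of the Ornstein--Uhlenbeck process \cite{borell,neeman}. This suggests that random walks are the worst case among symmetric statistics. We find exactly when they are.

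Section~\ref{sec:example} constructs the extremal sequences, and Section~\ref{sec:envelope} shows that no symmetric sequence is worse, which settles Question~\ref{q:envelope}. Sections~\ref{sec:frequency} and~\ref{sec:exponential} deduce the answers to Questions~\ref{q:frequency} and~\ref{q:exponential}.

The answers depend on $Q$ only through the number $\theta(Q)\in[0,1]$ defined by
\[
\Lambda:=\{k\ge1: e^{-k-1}<Q(B)\le e^{-k}\text{ for some Borel }B\},\qquad
\theta(Q):=\inf\Big\{a>0:\sum_{k\in\Lambda}k^{-a}<\infty\Big\}.
\]
Fix integers $r_n\ge0$. For a symmetric sequence, let $X_n^*$ be the supremum of $\phi_n(z)$ over all $z$ that differ from $(Z_1,\ldots,Z_n)$ in at most $r_n$ coordinates. Such suprema are universally measurable, and we take the probability space to be complete. Throughout, one of the following two cases holds, and it defines $\theta$.
\begin{itemize}
\item[] \textbf{Case I.} $r_n=o(\ell_n)$, and $\theta:=\theta(Q)$. This includes $r_n=0$, for which $X_n^*=X_n$.
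\item[] \textbf{Case II.} $r_n/\ell_n\to\infty$ with $r_n=o\{(n\ell_n)^{1/2}\}$, and $\theta:=0$.
\end{itemize}
The upper restriction on $r_n$ in Case II is used only for sharpness. When $r_n$ is of exact order $\ell_n$, the worst case lies between those of the two cases, and we do not determine it.

Let $\K$ be the set of absolutely continuous $f$ on $[0,1]$ with $f(0)=0$ and $\int_0^1f'^2\le1$. Define sets of functions on $(0,1]$ by
\[
\G:=\{t\mapsto f(t)^2/t:f\in\K\},\qquad \G_\theta:=\G\cup\{\text{the constant function }\theta\}.
\]
We use the following facts. Members of $\G$ take values in $[0,1]$, since $f(t)^2/t\le\int_0^tf'^2$, and $t\mapsto t$ is a member. On each $[\tau,1]$ with $\tau>0$, the set $\G$ is equicontinuous and compact in the uniform norm. It is closed under $g\mapsto g(u\,\cdot)$ for $0<u\le1$. Finally, it is convex, because $h=\{uf_1^2+(1-u)f_2^2\}^{1/2}$ satisfies $h'^2\le uf_1'^2+(1-u)f_2'^2$ almost everywhere.

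\section{Motivating examples}

\subsection{A test repeated on a growing sample}

Suppose that a valid, permutation-invariant p-value is recomputed after each observation, and that a true null hypothesis is rejected whenever the p-value is below $(\log n)^{-0.8}$. If the data take finitely many values, Proposition~\ref{prop:frequency} shows that the rejections have upper density at most $1-e^{-1}$, whatever the test. If the data are Poisson or Gaussian, Proposition~\ref{prop:example} provides valid p-values for which the upper density is $1$.

\subsection{The remainder of an online estimator}

The online estimators considered in \cite{bll} have errors of the form of a martingale average plus a remainder $\bar X_n$, where $X_i$ is an excess risk or another measure of the error of a fit to the first $i$ observations. Often a deviation bound for each $X_i$ is all that is available. Proposition~\ref{prop:exponential} gives the best almost sure bound on the remainder that follows from it when the fit ignores the order of the data.

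\section{An example where $X_n$ is symmetric and rarely nonzero, yet $\limsup\bar X_n=1$}\label{sec:example}

We construct one symmetric sequence with exponential tails that repeatedly attains every profile in $\G_\theta$. For $0<a<\theta$, the indicators $X_n=\Ind\{L_n>a\ell_n\}$ then satisfy $E(X_n)\le e^{-a\ell_n}$ and $\limsup\bar X_n=1$ almost surely.

\begin{proposition}\label{prop:example}
There is a nonnegative symmetric sequence $(L_n)$ with $\pr(L_n^*>x)\le e^{-x}$ for all $n\ge1$ and $x>0$ that has the following property. Almost surely, for every $g\in\G_\theta$ and $\eta>0$, there are infinitely many $n$ with
\[
\#\big\{i\le n:L_i<\{g(i/n)-\eta\}\ell_n\big\}\le\eta n.
\]
\end{proposition}

\begin{proof}
We build sequences $L_n'$ and $L_n''$ that obey the tail bound and attain, respectively, the profiles in $\G$ and the constant $\theta$. Then $L_n:=\{\max(L_n',L_n'')-\log2\}_+$ has all the required properties.

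\emph{Profiles in $\G$.} Take $B$ with $q:=Q(B)\in(0,1)$. Put $A:=\{q(1-q)\}^{-1/2}$ and $S_n:=A\sum_{i\le n}\{\Ind_B(Z_i)-q\}$. Bernstein's inequality gives $\pr(S_n\ge s)\le e^{-\psi_n(s)}$ for $s\ge0$, where $\psi_n(s):=s^2/(2n+2As/3)$ is increasing. Let $L_n':=\psi_n\{(S_n-Ar_n)_+\}$. Then $(L_n')^*\le\psi_n\{(S_n)_+\}$, which gives the tail bound. Strassen's functional law \cite{strassen} implies that almost surely, for every $f\in\K$,
\[
\liminf_{n\to\infty}\max_{i\le n}|(2n\ell_n)^{-1/2}S_i-f(i/n)|=0.
\]
Since $|f|\in\K$ whenever $f\in\K$, we may assume $f\ge0$. Along a subsequence realizing this limit, $L_i'/\ell_n-f(i/n)^2/(i/n)\to0$ uniformly in $\eta n\le i\le n$, because $r_n=o\{(n\ell_n)^{1/2}\}$.

\emph{The constant profile.} If $\theta=0$, take $L_n'':=0$. Otherwise we are in Case I, so $\bar r_k:=\max\{r_n:n\le ke^k\}=o(\log k)$. Choose integers $m_k,T_k\to\infty$ with $\bar r_k=o(m_k)$ and $m_k\log T_k=o(\log k)$.

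Scan the large elements of $\Lambda$ in increasing order, and keep $k$ if $[k-\log k,k+\log k]$ is disjoint from the corresponding intervals of the elements already kept. Call the result $\Lambda'$. Each kept $k$ excludes $O(\log k)$ larger integers, and $e^{m_k}=k^{o(1)}$. Hence $\sum_{k\in\Lambda'}k^{-a}e^{-4m_k}=\infty$ for every $a<\theta$. We can therefore let $a_k\in[0,\theta]$ tend to $\theta$ so slowly that
\begin{equation}\label{eq:diverge}
\sum_{k\in\Lambda'}k^{-a_k}e^{-4m_k}=\infty.
\end{equation}

For $k\in\Lambda'$, take $B_k$ with $q_k:=Q(B_k)\in(e^{-k-1},e^{-k}]$, and put $n_k:=\lceil m_kk^{-a_k/m_k}/q_k\rceil$ and $s_k:=m_k-\bar r_k$. After discarding finitely many $k$, we have $s_k\ge m_k/2$, $T_k\ge2$ and $m_k\le e^k/k\le n_k\le T_kn_k\le ke^k$. In particular the windows $(n_k,T_kn_k]$ are disjoint. For $n$ in the $k$th window, let $C_n:=\sum_{i\le n}\Ind_{B_k}(Z_i)$. Then
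\[
\pr(C_n\ge s_k)\le(enq_k/s_k)^{s_k}\le(4eT_kk^{-a_k/m_k})^{s_k}=:e^{-h_k},\qquad h_k=\{\theta+o(1)\}\log k.
\]
Set $L_n'':=(h_k)_+\Ind\{C_n\ge m_k\}$ in the $k$th window, and $L_n'':=0$ outside the windows. The tail bound holds because $(L_n'')^*>0$ forces $C_n\ge s_k$.

Let $\mathcal E_k$ be the event that at least $m_k$ of the $Z_i$ with $n_k<i\le2n_k$ lie in $B_k$. These events are independent, and
\[
\pr(\mathcal E_k)\ge\binom{n_k}{m_k}q_k^{m_k}(1-q_k)^{n_k}\ge(n_kq_k/m_k)^{m_k}e^{-2n_kq_k}\ge k^{-a_k}e^{-4m_k}.
\]
By \eqref{eq:diverge}, infinitely many of them occur almost surely. On $\mathcal E_k$, with $n=T_kn_k$, we have $L_i''=\{\theta+o(1)\}\ell_n$ for all $2n/T_k\le i\le n$.
\end{proof}

The construction uses the familiar fact that counts of order $o(\log\log n)$ do not follow the Gaussian law of the iterated logarithm; see \cite{dm} for the boundary case.

\begin{example}
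If $Q$ has finite support, then $\theta(Q)=0$. If $Q$ is geometric or Poisson, or is not purely atomic, then $\theta(Q)=1$. If $Q(\{j\})\propto\exp(-j^s)$ for $j\ge1$, with $s\ge1$, then $\theta(Q)=1/s$, because every set of positive mass has mass comparable to that of its largest atom.
\end{example}

\section{An almost sure envelope}\label{sec:envelope}

Our main result says that the two mechanisms of Section~\ref{sec:example} account for the worst behaviour of all symmetric statistics.

\begin{proposition}\label{prop:envelope}
Let $(L_n)$ be a nonnegative symmetric sequence such that, for each $x>0$,
\begin{equation}\label{eq:tail}
\pr(L_n^*>x\ell_n)\le(\log n)^{-x+o(1)}.
\end{equation}
Almost surely, for every $\eta>0$ and all large $n$, there is $g\in\G_\theta$ with
\[
\#\big\{i\le n:L_i>\{g(i/n)+\eta\}\ell_n\big\}\le\eta n.
\]
\end{proposition}

The proof comes after three lemmas. Call a function \emph{$\epsilon$-stable} if changing one of its arguments changes its value by at most $\epsilon$. The lemmas treat stable statistics, and the general case is then reduced to them. The first lemma is classical \cite{hoeffding,dks}.

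\begin{lemma}\label{lem:cov}
Let $1\le u\le v$. If $F$ and $F'$ are square integrable symmetric functions of $Z_1,\ldots,Z_u$ and $Z_1,\ldots,Z_v$ respectively, then $\mathrm{cov}(F,F')^2\le(u/v)\,\var(F)\,\var(F')$.
\end{lemma}

\begin{proof}
By symmetry, all terms of order $j$ in the Hoeffding decomposition of $F'$ have the same variance $\zeta_j$. Hence
\[
\var\{E(F'\mid Z_1,\ldots,Z_u)\}=\sum_{j\ge1}\binom uj\zeta_j\le\frac uv\sum_{j\ge1}\binom vj\zeta_j=\frac uv\var(F').
\]
The Cauchy--Schwarz inequality gives the claim.
\end{proof}

The next lemma is a H\"older inequality for nested samples. Its counterpart for functions of a Brownian motion at the times $t_s$ holds with $\lambda=1$ and is a form of the Brascamp--Lieb inequality \cite[Theorem~1]{cdp}. As in the first proof in \cite{cdp}, we iterate a second-order expansion. The principle that functions with small increments or influences satisfy Gaussian-type inequalities on general product spaces appears in \cite{bl,kllm}.

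\begin{lemma}\label{lem:holder}
For $\tau\in(0,1)$ and $\lambda>1$, there is $\epsilon=\epsilon(\tau,\lambda)>0$ with the following property. Let $N\ge1$, let $i_1,\ldots,i_m\in[\tau N,N]$ be integers, and put $t_s:=i_s/N$. Suppose that $c_1,\ldots,c_m\ge0$ satisfy
\begin{equation}\label{eq:weights}
\sum_sc_sg(t_s)\le1\quad\text{for all }g\in\G.
\end{equation}
If each $F_s$ is a symmetric $\epsilon$-stable function of $Z_1,\ldots,Z_{i_s}$, then
\[
E\exp\Big(\sum_sc_sF_s\Big)\le\prod_s(Ee^{\lambda F_s})^{c_s/\lambda}.
\]
\end{lemma}

\begin{proof}
Taking $g(t)=t$ in \eqref{eq:weights} shows that $\sum_sc_s\le1/\tau$. Choose an integer $b\ge2$ with $\rho:=\{(b+1)/(b-1)\}^{1/2}<\lambda$. Then choose $\epsilon$ so that $w:=3b\epsilon/\tau^2$ satisfies $\rho e^{w}\le\lambda e^{-\lambda w}$.

Split the indices into residue classes modulo $M:=\max(1,\lfloor\tau N/b\rfloor)\ge\tau N/(2b)$. Fix a class, and let $b_s$ be the number of its elements in $\{1,\ldots,i_s\}$. Either $M=1$ and $b_s=i_s$, or $i_s/M\ge b$ and $|b_s-i_s/M|\le1$. In both cases,
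\begin{equation}\label{eq:class}
(1-1/b)\,i_s/M\le b_s\le(1+1/b)\,i_s/M\le3b/\tau.
\end{equation}

\emph{One class.} Let $U_s$ be any symmetric $\epsilon$-stable function of the first $b_s$ observations of the class. Put $\sigma_s^2:=\var(U_s)$ and $U:=\sum_sc_sU_s$. By Lemma~\ref{lem:cov} and \eqref{eq:class},
\[
\var(U)\le\rho V,\qquad V:=\sum_{s,s'}c_sc_{s'}\sigma_s\sigma_{s'}\frac{\min(t_s,t_{s'})}{(t_st_{s'})^{1/2}}.
\]
The function $f(t):=\sum_sc_s\sigma_st_s^{-1/2}\min(t,t_s)$ has $\int_0^1f'^2=V$, so \eqref{eq:weights} gives $\sum_sc_sf(t_s)^2/t_s\le V$. Therefore
\[
V=\sum_sc_s\sigma_st_s^{-1/2}f(t_s)\le\Big(\sum_sc_s\sigma_s^2\Big)^{1/2}V^{1/2},
\]
and $\var(U)\le\rho\sum_sc_s\sigma_s^2$.

If $Y$ takes values in an interval of length $v$, then
\[
\tfrac12e^{-v}\var(Y)\le\log Ee^Y-EY\le\tfrac12e^v\var(Y).
\]
Indeed, the second derivative of $\log Ee^{uY}$ at $u\in[0,1]$ is the variance of $Y$ under a law whose density lies in $[e^{-v},e^v]$. By \eqref{eq:class}, each $U_s$ and $U$ take values in intervals of length $w$. Consequently
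\begin{equation}\label{eq:oneclass}
\log Ee^U\le\sum_sc_s\big(EU_s+\tfrac12\rho e^w\sigma_s^2\big)\le\sum_sc_s\big(EU_s+\tfrac12\lambda e^{-\lambda w}\sigma_s^2\big)\le\sum_s\frac{c_s}\lambda\log Ee^{\lambda U_s}.
\end{equation}

\emph{All classes.} Let $\mathcal F_j$ be generated by the observations in the first $j$ classes. Put $F_s^{(j)}:=\lambda^{-1}\log E(e^{\lambda F_s}\mid\mathcal F_j)$, computed by integrating out the other observations. With the first $j-1$ classes held fixed, $F_s^{(j)}$ is a symmetric $\epsilon$-stable function of the observations of class $j$ with index at most $i_s$. Thus \eqref{eq:oneclass} gives
\[
E\Big\{\exp\Big(\sum_sc_sF_s^{(j)}\Big)\,\Big|\,\mathcal F_{j-1}\Big\}\le\exp\Big(\sum_sc_sF_s^{(j-1)}\Big).
\]
Applying this for $j=M,\ldots,1$ proves the lemma.
\end{proof}

From now on $N=N_k:=\lceil e^k\rceil$ and $\ell:=\ell_N$, so that $e^\ell\sim k$.

\begin{lemma}\label{lem:block}
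Fix $\tau,\eta\in(0,1)$. For each large $k$ and each $i\in[\tau N,N]$, let $F_i=F_{k,i}$ be a symmetric $\epsilon_k$-stable function of $Z_1,\ldots,Z_i$ with values in $[0,2\ell]$. Suppose that $\epsilon_k\to0$ and $\max_iEe^{F_i}\le e^{o(\ell)}$. Almost surely, for all large $k$, there is $g\in\G$ such that $F_i\le\{g(i/N)+\eta\}\ell$ for all but at most $\eta N$ of these $i$.
\end{lemma}

\begin{proof}
Partition $[\tau,1]$ into intervals $J_1,\ldots,J_m$ of equal length, on each of which every $g\in\G$ varies by at most $\eta/4$. Put $I_s:=\{i:i/N\in J_s\}$. Let $Y_s$ be the largest multiple $y$ of $\eta/4$ such that $F_i\ge y\ell$ for at least $\eta|I_s|$ indices $i\in I_s$. The vector $Y$ ranges over a finite subset of $[0,2]^m$ that does not depend on $k$.

Call a vector $y$ \emph{admissible} if some $g\in\G$ satisfies $y_s\le\inf_{J_s}g+\eta/2$ for all $s$. If $Y$ is admissible, the conclusion holds with that $g$, because fewer than $\eta|I_s|$ indices in $I_s$ have $F_i\ge(Y_s+\eta/4)\ell$. It remains to show that $\pr(Y=y)$ is summable in $k$ when $y$ is not admissible.

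Fix such a $y$, take any $i_s\in I_s$, and put $t_s:=i_s/N$. Every $g\in\G$ satisfies $\max_s\{y_s-g(t_s)\}\ge\eta/4$. The vectors $(g(t_s))_{s\le m}$ form a compact convex set, so the minimax theorem gives a probability vector $(p_s)$ with
\[
\sum_sp_sy_s\ge h+\eta/4,\qquad h:=\max_{g\in\G}\sum_sp_sg(t_s)\in[\tau,1].
\]
The weights $c_s:=p_s/h$ satisfy \eqref{eq:weights}, $\sum_sc_s\le1/\tau$ and $\sum_sc_sy_s\ge1+\eta/4$. Put $\lambda:=1+\eta/8$. For large $k$, Markov's inequality and Lemma~\ref{lem:holder}, applied to the functions $F_{i_s}/\lambda$, give
\[
\pr(F_{i_s}\ge y_s\ell\text{ for all }s)\le e^{-(1+\eta/4)\ell/\lambda}\prod_s(Ee^{F_{i_s}})^{c_s/\lambda}\le k^{-(1+\eta/4)/\lambda+o(1)},
\]
uniformly in the tuple $(i_s)$. On $\{Y=y\}$, the event on the left occurs for a proportion at least $\eta^m$ of all tuples. Averaging over tuples yields $\pr(Y=y)\le\eta^{-m}k^{-(1+\eta/4)/\lambda+o(1)}$, which is summable.
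\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:envelope}]
Fix $\tau,\eta\in(0,1/4)$. We show that almost surely, for all large $k$, there is $g\in\G_\theta$ with
\begin{equation}\label{eq:goal}
\min(L_i,2\ell)\le\{g(i/N)+3\eta\}\ell\quad\text{for all but at most $(\tau+3\eta)N$ indices }i\le N.
\end{equation}
This suffices. The truncation is immaterial, since $g+3\eta<2$. For $N_{k-1}<n\le N$ and large $k$ we have $N\le3n$ and $\ell_n\sim\ell$, and $t\mapsto g(nt/N)$ belongs to $\G_\theta$. Finally, $\tau$ and $\eta$ can be sent to zero along a sequence.

Since $\ell_i\sim\ell$ uniformly for $\tau N\le i\le2N$, hypothesis \eqref{eq:tail} gives $\pr(L_i^*>x\ell)\le k^{-x+o(1)}$ uniformly in these $i$, for each $x>0$. Applying this on arbitrarily fine finite grids in $[0,2]$ gives
\begin{equation}\label{eq:moment}
\max_{\tau N\le i\le2N}E\exp\{\min(L_i^*,2\ell)\}\le e^{o(\ell)}.
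\end{equation}

\emph{Case II.} Put $\epsilon_k:=2\ell/\min_{\tau N\le i\le N}r_i$, which tends to zero. With $d$ the Hamming distance, and $L_i$ viewed as a function of the sample, define
\[
F_i(z):=\sup_{z'}\big[\min\{L_i(z'),2\ell\}-\epsilon_kd(z,z')\big].
\]
This function is symmetric and $\epsilon_k$-stable. Points $z'$ with $d(z,z')>r_i$ contribute at most zero, so $\min(L_i,2\ell)\le F_i\le\min(L_i^*,2\ell)$. Now \eqref{eq:moment} and Lemma~\ref{lem:block} give \eqref{eq:goal}.

\emph{Case I, irregular scales.} Call $k$ \emph{irregular} if $k^{-7}\le e^kQ(B)\le k^7$ for some Borel set $B$, and \emph{regular} otherwise. A large irregular $k$ is within $7\log k+1$ of some $j\in\Lambda$. Each $j$ arises from $O(\log j)$ such $k$, all of them asymptotic to $j$. Hence the sum of $k^{-a}$ over irregular $k$ is finite for every $a>\theta$. Markov's inequality gives
\[
\pr\big(\#\{\tau N\le i\le N:L_i>(\theta+\eta)\ell\}>\eta N\big)\le k^{-\theta-\eta+o(1)}.
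\]
By the Borel--Cantelli lemma, \eqref{eq:goal} holds with $g\equiv\theta$ for all large irregular $k$.

\emph{Case I, regular scales.} Here we replace $L_i$ by a forecast made slightly earlier, and show that the forecast is both stable and accurate.

Let $k$ be large and regular, let $\mathcal A$ be the finite set of points of mass greater than $k^7e^{-k}$, and put $u:=k^{-7}e^{-k}$. Every point outside $\mathcal A$ has mass less than $u$, so $\mathcal A^c$ can be partitioned into finitely many Borel sets of mass at most $u$. If $Q(\mathcal A^c)\ge u$, some union of these sets would have mass in $[u,2u]$, contradicting regularity. Thus $Q(\mathcal A^c)<u$.

Let $\tilde Z_i$ equal $Z_i$ when $Z_i\in\mathcal A$, and a fixed point of $\mathcal A$ otherwise. Its masses $q_z$, $z\in\mathcal A$, exceed $k^7e^{-k}$, and
\begin{equation}\label{eq:couple}
\pr(\tilde Z_i\ne Z_i\text{ for some }i\le2N)=O(k^{-7}).
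\end{equation}
Put $D:=\lfloor N/k\rfloor$ and
\[
\tilde L_i:=\min\{L_i(\tilde Z_1,\ldots,\tilde Z_i),2\ell\},\qquad F_j:=\log E(e^{\tilde L_{j+D}}\mid Z_1,\ldots,Z_j).
\]
Each $F_j$ is symmetric with values in $[0,2\ell]$. By \eqref{eq:moment} and \eqref{eq:couple}, $Ee^{F_j}\le e^{o(\ell)}+O(k^{-5})$ uniformly for $\tau N\le j\le N$.

To check stability, hold all but one of $\tilde Z_1,\ldots,\tilde Z_j$ fixed, and let $z\in\mathcal A$ be the value of the remaining one. By symmetry, $e^{F_j}=Eh(W+\mathbf e_z)$. Here $W$ is the multinomial count vector of $D$ draws from $(q_z)$, $\mathbf e_z$ is a unit vector, and $h$ takes values in $[1,e^{2\ell}]$ and does not depend on $z$. Let $W^+$ be the count vector of $D+1$ draws. The law of $W+\mathbf e_z$ has density $w\mapsto w_z/\{(D+1)q_z\}$ with respect to the law of $W^+$. Since $(D+1)q_z\ge k^6$,
\[
|Eh(W+\mathbf e_z)-Eh(W^+)|\le e^{2\ell}E\Big|\frac{W_z^+}{(D+1)q_z}-1\Big|\le\frac{e^{2\ell}}{\{(D+1)q_z\}^{1/2}}=O(1/k).
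\]
So $e^{F_j}$ is $O(1/k)$-stable, and so is $F_j$ because $e^{F_j}\ge1$. Lemma~\ref{lem:block} therefore applies to $(F_j)$, with $F_j:=0$ at irregular scales.

To check accuracy, put $\chi_i:=\Ind\{\tilde L_i>F_{i-D}+\eta\ell\}$ for $D<i\le N$. Markov's inequality gives $E(\chi_i\mid Z_1,\ldots,Z_{i-D})\le e^{-\eta\ell}$. A residue class modulo $D$ contains at most $2k$ of these indices. By successive conditioning, the sum $\Sigma$ of the $\chi_i$ over one class satisfies $Ee^\Sigma\le(1+2e^{-\eta\ell})^{2k}=e^{o(k)}$. Jensen's inequality over the $D$ classes gives $E\exp(D^{-1}\sum_i\chi_i)\le e^{o(k)}$. As $N/D\ge k$,
\begin{equation}\label{eq:forecast}
\pr\Big(\sum_i\chi_i>\eta N\Big)\le e^{-\eta k+o(k)}.
\end{equation}

The bounds \eqref{eq:couple} and \eqref{eq:forecast} are summable in $k$. Together with Lemma~\ref{lem:block}, they show that almost surely, for all large regular $k$, there is $g\in\G$ such that all but $2\eta N$ of the indices $i\in[\tau N+D,N]$ satisfy
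\[
\min(L_i,2\ell)=\tilde L_i\le F_{i-D}+\eta\ell\le[g\{(i-D)/N\}+2\eta]\ell.
\]
Since $D/N\to0$ and $\G$ is equicontinuous on $[\tau,1]$, this gives \eqref{eq:goal}.
\end{proof}

\section{Almost sure convergence and the frequency of errors}\label{sec:frequency}

The next proposition answers Question~\ref{q:frequency}.

\begin{proposition}\label{prop:frequency}
Let $a>0$. Suppose that $(X_n)$ is symmetric with values in $[0,1]$, and that $\pr(X_n^*>x)\le(\log n)^{-a+o(1)}$ for each $x>0$. Then, almost surely,
\[
\limsup_{n\to\infty}\bar X_n\le\Delta:=
\begin{cases}
1,&a\le\theta,\\
1-\exp\{-4(1/a-1)\},&\theta<a\le1,\\
0,&a>1.
\end{cases}
\]
For every $Q$ and $a$, and every $(r_n)$ in Case I or II, some such sequence of indicators attains equality almost surely.
\end{proposition}

\begin{proof}
We first recall the extremal problem behind \eqref{eq:strassen}, solved in \cite{strassen}: the largest Lebesgue measure of $\{g\ge a\}$ over $g\in\G$ is $\Delta_0(a):=[1-\exp\{-4(1/a-1)\}]_+$. For completeness, let $g(t)=f(t)^2/t$ and suppose that the compact set $\{g\ge a\}$ is nonempty, with measure $v$, least point $s$ and greatest point $s'$. Expanding $\{f'-f/(2t)\}^2\ge0$ gives $f'^2\ge g'/2+g/(4t)$. Since also $\int_0^sf'^2\ge g(s)$,
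\[
1\ge\frac{g(s)+g(s')}2+\int_s^{s'}\frac{g(t)}{4t}\,dt\ge a+\frac a4\log\frac1{1-v}.
\]
Thus $v\le\Delta_0(a)$. For $a\le1$, equality holds for $g(t)=a\min(t/t_0,1)$ with $t_0=1-\Delta_0(a)$.

For the upper bound we may assume $a>\theta$. Fix $x>0$ and $0<\eta<(a-\theta)/3$. The sequence $L_n:=a\ell_n\Ind\{X_n>x\}$ satisfies \eqref{eq:tail}. For large $n$, take $g$ from Proposition~\ref{prop:envelope}. If $i\in[\eta n,n]$ is not an exceptional index and $X_i>x$, then $g(i/n)\ge a-2\eta$. By equicontinuity, $g\ge a-3\eta$ on $((i-1)/n,i/n]$. This cannot happen when $g\equiv\theta$. Hence $\limsup\bar X_n\le x+2\eta+\Delta_0(a-3\eta)$, and we let $x,\eta\to0$.

For sharpness we may assume $\Delta>0$. Some $g\in\G_\theta$ is at least $a$ on $(1-\Delta,1]$. Take $(L_n)$ from Proposition~\ref{prop:example}. For each integer $j>1/a$ there are, almost surely, infinitely many $n$ such that $L_i>(a-1/j)\ell_i$ for at least $(\Delta-1/j)n$ indices $i\le n$. Choose deterministic increasing integers $n_j$ so that $[n_j,n_{j+1})$ contains such an $n$ with probability at least $1-2^{-j}$. Put $X_i:=\Ind\{L_i>(a-1/j)\ell_i\}$ for $n_j\le i<n_{j+1}$, and $X_i:=1$ before the first $n_j$. This sequence satisfies the hypothesis. Since $a-1/j$ increases with $j$, the Borel--Cantelli lemma gives $\limsup\bar X_n\ge\Delta$ almost surely.
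\end{proof}

Taking $a=1$ gives a convergence criterion.

\begin{corollary}
The condition $\theta(Q)<1$ is necessary and sufficient for $\bar X_n\to0$ to hold almost surely for every symmetric sequence with $0\le X_n\le1$ and $E(X_n)\le(\log n)^{-1+o(1)}$.
\end{corollary}

\begin{remark}
Symmetry cannot be dropped, even for binary data. Let $0<a<1$ and let $S_n$ be as in Section~\ref{sec:example}. For $k!\le n<(k+1)!$, let $X_n$ indicate the event $S_{k!}-S_{(k-1)!}>(2a\,k!\log k)^{1/2}$. These events are independent across $k$. By Cram\'er's moderate deviation theorem, their probabilities are $k^{-a+o(1)}=(\log n)^{-a+o(1)}$. Infinitely many occur, so $\limsup\bar X_n=1$.
\end{remark}

\section{Exponential deviation bounds}\label{sec:exponential}

For $0\le\beta<1$ and $\gamma>0$, define
\[
\kappa(\beta,\gamma):=\sup_{g\in\G}\int_0^1t^{-\beta}g(t)^{1/\gamma}\,dt.
\]
We have $\kappa(\beta,\gamma)<1/(1-\beta)$, because every $g\in\G$ is below $1/2$ on a set of measure at least $e^{-4}$.

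\begin{proposition}\label{prop:exponential}
Let $(X_n)$ be symmetric. Suppose that there are real numbers $\mu_n$ and a constant $C\ge1$ such that
\begin{equation}\label{eq:exp}
\pr(X_n^*>\mu_n+n^{-\beta}x)\le C\exp(-x^\gamma)\quad\text{for all }n\ge1,\ x>0.
\end{equation}
Then, almost surely,
\begin{equation}\label{eq:lil}
\limsup_{n\to\infty}\frac{n^\beta(\bar X_n-\bar\mu_n)}{(\log\log n)^{1/\gamma}}\le\max\Big\{\kappa(\beta,\gamma),\frac{\theta^{1/\gamma}}{1-\beta}\Big\}.
\end{equation}
For every $Q$, and every $(r_n)$ in Case I or II, some such sequence attains equality almost surely. Moreover, with $j_\nu$ the first positive zero of the Bessel function $J_\nu$,
\[
\kappa(\beta,2)=\Big\{\frac2{(1-\beta)(3-2\beta)}\Big\}^{1/2},\qquad\kappa(\beta,1)=\frac4{(1-\beta)^2j_{\beta/(1-\beta)}^2}.
\]
\end{proposition}

We give some consequences first and the proof last.

\begin{corollary}
Let $(X_n)$ be symmetric and satisfy \eqref{eq:exp} with $X_n$ in place of $X_n^*$. If $X_n$ is $\epsilon_n$-stable with $\epsilon_n=o(n^{-\beta}\ell_n^{1/\gamma-1})$, then, for every $Q$, the left-hand side of \eqref{eq:lil} is at most $\kappa(\beta,\gamma)$ almost surely.
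\end{corollary}

\begin{proof}
Choose $(r_n)$ in Case II with $r_n\epsilon_n=o(n^{-\beta}\ell_n^{1/\gamma})$. Since $X_n^*\le X_n+r_n\epsilon_n$, condition \eqref{eq:exp} holds with $\mu_n+r_n\epsilon_n$ in place of $\mu_n$. As $\beta<1$, this changes $\bar\mu_n$ by $o(n^{-\beta}\ell_n^{1/\gamma})$.
\end{proof}

\begin{example}
Take $\beta=1/2$ and $\gamma=2$, which describes sub-Gaussian errors at the parametric rate. The optimal constant is $\max(\sqrt2,2\sqrt\theta)$. The value $\sqrt2$ is that of a sample mean of variables with variance $1/2$. Thus a symmetric estimator can be worse than the sample mean exactly when $\theta(Q)>1/2$. For no $Q$ is it worse if a single observation moves it by $o\{(n\log\log n)^{-1/2}\}$.
\end{example}

\begin{remark}
For $\gamma>1$, the hypothesis of \cite[Proposition~4]{bll} is, after rescaling, an instance of \eqref{eq:exp} with $r_n=0$ and our $\beta$ equal to $1/\gamma$. That result is nonasymptotic and needs no symmetry. It bounds the deviation by $O(n^{-\delta})$ for each $\delta<1/\gamma$, whereas \eqref{eq:lil} gives the exact worst-case order and constant.
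\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:exponential}]
The sequence $L_n:=\{n^\beta(X_n-\mu_n)_+\}^\gamma$ has $\pr(L_n^*>x)\le Ce^{-x}$, so it satisfies \eqref{eq:tail}. Also
\begin{equation}\label{eq:sum}
\frac{n^\beta(\bar X_n-\bar\mu_n)}{\ell_n^{1/\gamma}}\le\frac1n\sum_{i\le n}W_{i,n},\qquad W_{i,n}:=(i/n)^{-\beta}(L_i/\ell_n)^{1/\gamma}.
\end{equation}

Fix $p>1$ with $p\beta<1$. We claim that $R:=\sup_nn^{-1}\sum_{i\le n}W_{i,n}^p$ is almost surely finite. For $N_{k-1}<n\le N_k$, this average is at most a constant times its value at $n=N_k$. At $n=N_k$, the terms with $L_i\le3\ell$ contribute at most $3^{p/\gamma}/(1-p\beta)$. The other terms contribute $O(k^{-2})$ in expectation, since $E[L_i^{p/\gamma}\Ind\{L_i>3\ell\}]=O(k^{-2})$ uniformly in $i$. Summing over $k$ proves the claim.

For large $n$, take $g$ from Proposition~\ref{prop:envelope}. By H\"older's inequality, the exceptional indices and those below $\eta n$ contribute at most $(2\eta)^{1-1/p}R^{1/p}$ to the right-hand side of \eqref{eq:sum}. By equicontinuity, the remaining indices contribute at most
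\[
\sup_{g\in\G_\theta}\int_0^1t^{-\beta}\{g(t)+\eta\}^{1/\gamma}\,dt+o(1).
\]
Letting $\eta\to0$ gives \eqref{eq:lil}.

For sharpness, take $(L_n)$ from Proposition~\ref{prop:example} and put $X_n:=\mu_n+n^{-\beta}L_n^{1/\gamma}$. Then \eqref{eq:exp} holds and \eqref{eq:sum} is an equality. For every $g\in\G_\theta$ and $\eta\in(0,1)$, the upper limit is at least $\int_0^1t^{-\beta}\{g(t)-\eta\}_+^{1/\gamma}dt-\eta^{1-\beta}/(1-\beta)$. This gives equality in \eqref{eq:lil}.

It remains to compute the constants. Writing $f(t)=\int_0^tf'$ shows that $\kappa(\beta,2)$ is the $L^2$ norm of $s\mapsto\int_s^1t^{-\beta-1/2}dt$. Its square is
\[
\int_0^1\!\!\int_0^1\min(s,t)(st)^{-\beta-1/2}\,ds\,dt=\frac2{(1-\beta)(3-2\beta)}.
\]
For $\gamma=1$, put $\nu:=1/(1-\beta)$, $\omega:=j_{\nu-1}^2/(4\nu^2)$ and $u(t):=t^{1/2}J_\nu(j_{\nu-1}t^{1/(2\nu)})$. The Bessel recurrences give $-u''=\omega t^{-1-\beta}u$, with $u'>0$ on $(0,1)$, $u'(1)=0$, and $u(t)\sim ct$ at zero for some $c>0$. For $f\in\K$, the function $f^2u'/u$ tends to zero at both endpoints, so integration by parts yields
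\[
\int_0^1f'^2-\omega\int_0^1t^{-1-\beta}f^2=\int_0^1(f'-fu'/u)^2\ge0.
\]
Equality holds for multiples of $u$. Hence $\kappa(\beta,1)=1/\omega$.
\end{proof}

\end{document}
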